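# Community Detection in Strongly Inhomogeneous Multilayer Networks: Minimax Rates Across the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks observed on a common set of nodes may carry only a faint trace of a shared community structure. We ask how many such networks are needed to recover it. In the inhomogeneous multilayer stochastic block model, the labels of each layer have correlation $\theta$ with the global labels. We determine the minimax misclustering rate, up to constant factors in the exponent, for arbitrarily small $\theta$, any number of layers and any edge density. The number of layers needed scales as $\theta^{-4}$, $\theta^{-3}$ or $\theta^{-2}$ according as the layers are below, at or above the Kesten–Stigum threshold. One formula covers these three laws, the transitions between them and their finite-size corrections. A polynomial-time algorithm attains the rate in every regime. It is built on a recursive filter that tracks the posterior of a single layer, sparse or dense, to within order $n^{-1/3}$ of the threshold.

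## 1 Introduction

Relational data are often collected as several networks on the same nodes, such as the brain networks of different subjects. Each network has its own communities, and the object of interest is the structure they share. A basic model for this situation was introduced by Paul and Chen [17] and analyzed by Chen, Liu and Ma [6].

There is a global assignment $z\in\{\pm1\}^n$. Independently over nodes $i\in[n]$ and layers $\ell\in[L]$, the layer label $\sigma^{(\ell)}_i$ equals $z_i$ with probability $1-\rho_\ell$ and $-z_i$ otherwise. Given the labels, the entries $A^{(\ell)}_{ij}$, $i<j$, of the adjacency matrices are independent, with

$$A^{(\ell)}_{ij}\sim\mathrm{Bern}(p_\ell)\ \text{ if }\sigma_i^{(\ell)}=\sigma_j^{(\ell)},\qquad A^{(\ell)}_{ij}\sim\mathrm{Bern}(q_\ell)\ \text{ otherwise.}$$

The task of *global estimation* is to recover $z$ from these matrices. We write $\theta_\ell=1-2\rho_\ell$ for the correlation between $\sigma^{(\ell)}$ and $z$.

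Chen, Liu and Ma found the minimax rate when $\rho=o(1)$, that is, when all layers have almost the same communities. For non-vanishing $\rho$ their bounds do not match in general:

- The exponent in their lower bound does not vanish as $\rho\to1/2$.
- Their refinement step assumes that the labels of every layer can be estimated consistently.
- Their guarantee for spectral clustering is informative only when $L\gtrsim\theta^{-4}$.

This leaves open the question that motivates the model: how much inhomogeneity can be overcome by pooling, and with how many layers?

### 1.1 Main Contributions

The signal strength of layer $\ell$ and its effective distance from criticality are

$$\lambda_\ell=\frac{n(p_\ell-q_\ell)^2}{(p_\ell+q_\ell)(2-p_\ell-q_\ell)},\qquad r_\ell=\big(|\lambda_\ell-1|\vee\theta_\ell\vee n^{-1/3}\big)\wedge1 .$$

The Kesten–Stigum threshold is $\lambda_\ell=1$. Define

$$\mathcal I_\ell=\begin{cases}\lambda_\ell\theta_\ell^4/r_\ell,&\lambda_\ell\le1,\\ (\theta_\ell^2r_\ell)\wedge(n\theta_\ell^4r_\ell^2),&\lambda_\ell>1,\end{cases}\qquad\qquad \mathcal I=\sum_{\ell=1}^L\mathcal I_\ell .$$

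#### 1.1.1 Global estimation error

Theorems 1 and 2 show that the minimax expected proportion of misclustered nodes lies between

$$c\,e^{-C\mathcal I}\quad\text{and}\quad C\,e^{-c\mathcal I}.$$

There is no condition on $L$, and no lower bound on the $\theta_\ell$ or on the edge densities. In particular, consistent estimation is possible if and only if $\mathcal I\to\infty$. With identical layers, reaching a small error $\delta$ takes order $L^\star\log(1/\delta)$ layers, where $L^\star$ is as follows.

| Regime | $L^\star$ |
|---|---|
| $1-\lambda\ge\theta\vee n^{-1/3}$ | $(1-\lambda)\lambda^{-1}\theta^{-4}$ |
| $\lvert\lambda-1\rvert\le\theta\vee n^{-1/3}$ | $\theta^{-3}\vee n^{-1/3}\theta^{-4}$ |
| $\lambda-1\ge\theta\vee n^{-1/3}$ | $r^{-1}\theta^{-2}\vee(nr^2)^{-1}\theta^{-4}$ |

The three exponents have a common origin. Once the global labels are roughly known, they act on each layer as side information of strength $\theta^2$. The accuracy with which the layer's own labels can then be inferred is of order $\theta^2$ below the threshold, $\theta$ at the threshold, and $1$ above it. Passing this information back to $z$ costs another factor $\theta^2$.

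#### 1.1.2 Algorithm

The upper bound is attained in polynomial time, so there is no statistical–computational gap in the order of the exponent. The hard case is that of sparse layers near the threshold. Their information is carried by paths of length about $1/r_\ell$, which can be as large as $n^{1/3}$. This is far beyond the range in which the graph looks like a tree.

We replace path counting by a filter that reads the nodes one at a time and updates a correlation matrix. Its errors are charged to moments of the true posterior, which the algorithm never computes. Above the threshold, the filter is followed by repeated squaring. As a by-product we obtain an order-optimal polynomial-time estimator for a single block model whenever $\lambda-1\ge Cn^{-1/3}$ (Proposition 3).

The result has some limits. Unlike [6], we do not identify the constant in the exponent, and we treat only global estimation. The global communities are balanced up to $O(\sqrt n)$. As in the main results of [6], the parameters are known.

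### 1.2 Related Work

The threshold $\lambda=1$ for a single network was predicted in [7] and established in [5, 14, 15, 16]. The algorithms in those papers are analyzed for fixed $\lambda>1$.

For the multilayer model with common correlation $\theta$, estimation better than random guessing becomes possible when

$$\max_\ell\lambda_\ell\ \vee\ \sum_\ell\frac{\theta^4\lambda_\ell}{1-(1-\theta^4)\lambda_\ell}>1 .$$

This was shown by Yang, Lin and Sen [20] for diverging degrees. Gong, Huang and Li [10] proved it for bounded degrees, fixed parameters and $L=o(\log n)$. These are the closest earlier results. Well below the Kesten–Stigum threshold, their criterion has the same order as $\mathcal I\asymp1$. At the threshold the two notions separate: two layers suffice to beat random guessing, while accurate estimation needs order $\theta^{-3}$ layers.

The scale $n^{-1/3}$ is familiar from spiked matrices [4] and from the critical Sherrington–Kirkpatrick model [8, 19]. It also appears in the work of Le Minh [13], who uses long cycles to estimate a population parameter from independent near-critical networks.

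Our proofs borrow several ideas:

- The cavity expansions follow Talagrand [19]. Related equations for spin covariances appear in [9].
- The differential inequality (7) is in the style of Aizenman and Barsky [2].
- The comparison with erasures is the information-percolation method [1, 18].
- The use of the cut norm for sparse block models is due to Guédon and Vershynin [11].

### 1.3 Paper Organization

Section 2 gives the lower bound. Section 3 describes the algorithm and Section 4 analyzes it. Longer proofs are in the appendices.

### 1.4 Notation

We write $a\vee b$ and $a\wedge b$ for the maximum and minimum. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\|D\|_{\infty\to1}$ is the maximum of $x^\top Dy$ over sign vectors. Scalar functions act on symmetric matrices through their eigenvalues.

All constants depend only on the number $\kappa$ in Assumption 1. The unnumbered constants $c,C$ may change from line to line. We assume $n\ge n_0(\kappa)$ throughout, and drop the index $\ell$ when discussing one layer.

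## 2 Fundamental Limits Under Strong Inhomogeneity

**Parameter space and loss.** Let

$$\mathcal Z_n=\Big\{z\in\{\pm1\}^n:\ \Big|\sum_iz_i\Big|\le2\sqrt n\Big\},\qquad \mathcal L(\hat z,z)=\min_{s=\pm1}\frac{\#\{i:s\hat z_i\ne z_i\}}n .$$

**Assumption 1.** For a constant $\kappa\in(0,1/2)$ and all $\ell$,

$$\kappa\le\rho_\ell<1/2,\qquad 0<|p_\ell-q_\ell|\le(1-\kappa)\big[(p_\ell+q_\ell)\wedge(2-p_\ell-q_\ell)\big].$$

The second condition is implied by the assumption $q_\ell<p_\ell\le Cq_\ell\wedge(1-c)$ of [6].

**Edge weights.** For one layer put $\bar p=(p+q)/2$, $\eta=\lambda/n$ and

$$w_{ij}=\frac{(p-q)(A_{ij}-\bar p)}{2\bar p(1-\bar p)}\quad(i\ne j),\qquad w_{ii}=0 .$$

Let $\mathbb P_0$ be the law under which the edges are i.i.d. $\mathrm{Bern}(\bar p)$. Given $\sigma$, the entry $A_{ij}$ has density $1+w_{ij}\sigma_i\sigma_j$ with respect to $\mathbb P_0$. Moreover $|w_{ij}|\le1-\kappa$, $\mathbb E_0w_{ij}=0$ and $\mathbb E_0w_{ij}^2=\eta$. For $t\ge2$ we set $\alpha_t=\mathbb E_0w_{ij}^t/\eta$, so that $\alpha_2=1$ and $|\alpha_t|\le(1-\kappa)^{t-2}$. The *uniform model* is a single layer with i.i.d. uniform labels.

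**An idealized setup.** Draw $z$ uniformly from $\{\pm1\}^n$ and reveal all of it except $z_i$. Let

$$M_\ell=\mathbb E\big[\sigma^{(\ell)}_i\mid A^{(\ell)},z_{-i}\big],\qquad g_\ell=\mathbb EM_\ell^2 .$$

**Lemma 1** (Reduction to testing one label). *Every estimator satisfies*

$$\sup_{z\in\mathcal Z_n}\mathbb E\mathcal L(\hat z,z)\ge\tfrac1{48}\exp\Big(-C\sum_\ell\theta_\ell^2g_\ell\Big).$$

*Proof.* Condition on $z_{-i}$. Given also $z_i=\pm1$, the layers are independent, and layer $\ell$ has density $1\pm\theta_\ell M_\ell$ with respect to its law given $z_{-i}$. Since $\theta_\ell\le1-2\kappa$, the Hellinger affinity of the two hypotheses is

$$\prod_\ell\mathbb E\Big[\sqrt{1-\theta_\ell^2M_\ell^2}\,\Big|\,z_{-i}\Big]\ge\exp\Big(-C\sum_\ell\theta_\ell^2\,\mathbb E[M_\ell^2\mid z_{-i}]\Big).$$

Any test errs with probability at least a quarter of the squared affinity.

By Markov's and Chebyshev's inequalities, with probability at least $1/3$ the last sum is at most $3\sum_\ell\theta_\ell^2g_\ell$ and $|\sum_{j\ne i}z_j|\le2\sqrt n-1$. On this event $z\in\mathcal Z_n$.

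Apply this to the tests $\tilde z_i=\hat z_i\,\mathrm{sign}(\sum_{j\ne i}\hat z_jz_j)$. If $\mathcal L(\hat z,z)\le1/4$, the fraction of these tests that err equals $\mathcal L(\hat z,z)$. So the fraction is always at most $4\mathcal L(\hat z,z)$, and averaging over $i$ gives the claim. ∎

**Proposition 1** (Information in one layer). *For every layer, $\theta_\ell^2g_\ell\le C\mathcal I_\ell$.*

*Proof.* See Appendix B. ∎

Together these two statements give the lower bound.

**Theorem 1** (Minimax lower bound). *Under Assumption 1, for every $L$,*

$$\inf_{\hat z}\sup_{z\in\mathcal Z_n}\mathbb E\mathcal L(\hat z,z)\ge\tfrac1{48}e^{-C\mathcal I}.$$

## 3 A Two-Stage Algorithm

Stage I turns each layer into a matrix, its *summary*. Stage II pools the summaries. The numbered constants and the small constant $r_0$ are fixed in the proofs.

### 3.1 Stage I: Summarizing a Layer

Let $\mathcal C_k$ be the set of $k\times k$ positive semidefinite matrices with unit diagonal. Define

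$$\mathrm{prox}_\beta(H)=\arg\min_{G\in\mathcal C_k}\big\{\|G-H\|_F^2+\beta\operatorname{tr}G^3\big\}.$$

This is a convex program. For a vector $w$, let $W(w)$ be the matrix $ww^\top$ with its diagonal set to zero.

The first $k$ nodes of a layer have signal strength $k\eta$. Put

$$\epsilon_k=1-k\eta,\quad \bar\epsilon_k=\epsilon_k+K_0\sqrt\eta\,(\epsilon_k^{-1/2}-1),\quad x_k=\frac{\bar\epsilon_k^{-1}-1}{\eta},\quad\beta_k=C_0\eta^{3/2}\epsilon_k^{-1/2}.$$

**Algorithm 1** (Filter, with input $\epsilon$). Let $k_*=\lfloor(1-\epsilon)/\eta\rfloor$ and $G_1=(1)$. For $k=1,\dots,k_*-1$, set $w=(w_{j,k+1})_{j\le k}$, $\phi=2\wedge(x_k/\|G_k\|_F^2)$, and

$$H_{k+1}=\begin{pmatrix}G_k+\phi\,G_kW(w)G_k&G_kw\\ w^\top G_k&1\end{pmatrix},\qquad G_{k+1}=\mathrm{prox}_{\beta_{k+1}}(H_{k+1}).$$

Output $G=\mathrm{prox}_{c_0\epsilon^2}(G_{k_*})$.

The matrix $G_k$ estimates $\sigma\sigma^\top$. The new column accounts for paths that end at the new node, and $G_kW(w)G_k$ accounts for paths through it. The filter stops just before the threshold. If the layer is above the threshold, the unused nodes can amplify its output.

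**Algorithm 2** (Repeated squaring, for $\lambda\ge1+K_2n^{-1/3}$).

1. If $\lambda>2$, resample each entry from $\mathrm{Bern}(\bar p)$ with the probability that reduces $\lambda$ to $2$. This preserves Assumption 1.
2. Let $G^{(0)}$ be the output of Algorithm 1 with $\epsilon=2K_1(\lambda-1)/K_2$. Let $t_*$ be the least integer $t\ge0$ with $4^{-t}\le100\sqrt{\eta/\epsilon^3}$.
3. For $0\le t<t_*$, take a fresh set $V_t$ of $\lfloor2^{-t-1}(\lambda-1)/\eta\rfloor$ nodes beyond the first $k_*$. With $w_v=(w_{jv})_{j\le k_*}$, put
$$\bar W_t=\mathrm{Id}+\frac1{\eta^2|V_t|}\sum_{v\in V_t}W(w_v),\qquad G^{(t+1)}=G^{(t)}\bar W_tG^{(t)}.$$
4. Output $P=|G^{(t_*)}|/\|G^{(t_*)}\|_F$, with $0/0=0$.

There are enough nodes for Step 3 because $n-k_*\ge(\lambda-1)/\eta$.

The summary $B$ of a layer is defined by cases.

- A layer is *strong* if $\lambda-1\ge\theta\vee K_2n^{-1/3}$. Then $B=(1\wedge n\theta^2r)P$.
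- A layer is *critical* if it is not strong and $r\le r_0$. Run Algorithm 1 with $\epsilon=2K_1r$. Put $B=c_1\theta^2\min(G,256C_1\epsilon^{-2})$ if $\|G\|_F^2\le C_1/(\eta\epsilon)$, and $B=0$ otherwise.
- Any other layer is *weak*. Then $B=\theta^2(w_{ij})_{i,j}$.

Each layer is processed in an independent, uniformly random order of the nodes, and $B$ is padded with zeros to size $n\times n$. The law of $B$ given $\sigma$ is therefore equivariant under permutations of the nodes.

### 3.2 Stage II: Pooling and Voting

Keep the weak layers if they carry at least half of $\mathcal I$, and keep the other layers otherwise. Split the kept layers greedily into $N$ disjoint groups, each with $\sum\mathcal I_\ell\ge K_3$. Since $\mathcal I_\ell\le1$, we get $N\ge\lfloor\mathcal I/(2K_3+2)\rfloor$.

**Algorithm 3** (One group).

1. Relabel the nodes uniformly at random. Let $S$ be the first $\lfloor n/2\rfloor$ nodes and $T$ the rest.
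2. Let $D$ be the $S\times T$ block of $\sum_\ell B^{(\ell)}$, with its rows and columns centered.
3. Find sign vectors $x,y$ with $x^\top Dy\ge c\|D\|_{\infty\to1}$. Alon and Naor [3] show that this can be done in polynomial time, with an absolute constant $c>0$.
4. Output $\hat z_S=\mathrm{sign}(Dy)$ and $\hat z_T=\mathrm{sign}(D^\top\hat z_S)$.

Among the $N$ outputs, choose as *reference* one that is within $\mathcal L$-distance $1/10$ of more than half of them. Flip every output whose inner product with the reference is negative, and take a majority vote at each node. If there is no reference, output any vector.

We count real arithmetic operations at unit cost and eigendecompositions at polynomial cost. It suffices to solve the proximal programs to accuracy $n^{-20}$, since this perturbs (9) below by $O(1/n)$, which is absorbed in (11). The running time is thus polynomial in $n$ and $L$.

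## 4 Performance of the Two-Stage Algorithm

### 4.1 Performance of the Layer Summaries

In the next two statements, $\sigma$ is restricted to the first $k_*$ nodes.

**Proposition 2** (Performance of the filter). *In the uniform model, let $\eta\le2/n$, $K_1\eta^{1/3}\le\epsilon\le1/8$ and $k_*\le n$. Put $X=1/(\eta\epsilon)$. With probability at least $c$, the output of Algorithm 1 satisfies*

$$\sigma^\top G\sigma\ge X/128,\qquad\|G\|_F^2\le C_1X,\qquad\|G\sigma\|^2\le C_1X\epsilon^{-2}.\tag{1}$$

*Proof.* See Appendix C.1. ∎

**Proposition 3** (Performance of repeated squaring). *In the uniform model, let $\lambda\ge1+K_2n^{-1/3}$. The output of Algorithm 2 has $P\succeq0$ and $\|P\|_F\le1$. With probability at least $c$,*

$$\sigma^\top P\sigma\ge c\,n\,[(\lambda-1)\wedge1].$$

*Proof.* See Appendix C.2. ∎

This order is optimal. By (8) below and the Cauchy–Schwarz inequality, every estimator with $\|P\|_F\le1$ has $\mathbb E\,\sigma^\top P\sigma\le Cn[(\lambda-1)\wedge1]$.

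**Lemma 2** (Properties of the summaries). *There is $c_2>0$, not depending on the small constant $r_0$, with the following property. For each strong or critical layer there is a number $I\ge c_2\mathcal I_\ell$ such that*

$$0\preceq B\preceq\mathrm{Id},\qquad\|B\|_F^2\le nI,\qquad\theta^2\operatorname{tr}B\le r_0nI,$$

*and $\mathbb P(\theta^2\sigma^\top B\sigma\ge c_2nI)\ge c_2$ in the uniform model. Each weak layer has $\lambda\le2$ and $\mathcal I_\ell\le\lambda\theta^4/r_0$.*

*Proof.* For a strong layer, $r=(\lambda-1)\wedge1$ and $\mathcal I_\ell=\theta^2r(1\wedge n\theta^2r)$. Take $I=\mathcal I_\ell$. The claims follow from Proposition 3 and $\operatorname{tr}P\le\sqrt n\le n^{-1/6}nr$.

If a layer is not strong and $\lambda>1$, then either $r=\theta$ or $r\le K_2n^{-1/3}$. In the first case $\mathcal I_\ell\le\theta^4/r$, and in the second $\mathcal I_\ell\le K_2^3\theta^4/r$. A weak layer has $r>r_0$, which excludes the second case. This proves the claim on weak layers.

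For a critical layer take $I=\theta^4/r$. We have $\lambda\ge1-r\ge1-\epsilon$, so $k_*\le n$, and Proposition 2 applies with $X\asymp n/r$. Since $\min(x,K)\ge x-x^2/K$ for $x\ge0$, on the event (1) we get $\sigma^\top B\sigma\ge c_1\theta^2X/256$. The norm bounds hold for small $c_1$, because $\theta\le r$. Finally, $\theta^2\operatorname{tr}B\le\theta^4n=rnI$. ∎

### 4.2 Performance of Pooling

**Proposition 4** (Accuracy of one group). *For every $z\in\mathcal Z_n$, the output of Algorithm 3 satisfies $\mathbb P(\mathcal L(\hat z,z)>1/20)\le1/20$.*

*Proof.* See Appendix C.3. ∎

### 4.3 Minimax Optimality

**Theorem 2** (Polynomial-time upper bound). *Under Assumption 1, for every $L$, the two-stage algorithm satisfies*

$$\sup_{z\in\mathcal Z_n}\mathbb E\mathcal L(\hat z,z)\le Ce^{-c\mathcal I}.$$

*Proof.* Call a group *good* if its output has loss at most $1/20$. Say that a group *fails at node $i$* if it is not good, or if its optimally signed output is wrong at $i$.

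The law of each output is invariant under permutations that preserve $z$, and both communities have at least $n/3$ nodes. So a group fails at $i$ with probability at most $1/20+3/20=1/5$. The groups are independent. By Hoeffding's inequality, at least half of them fail at $i$ with probability at most $e^{-cN}$.

Suppose fewer than half fail at $i$. Then more than half are good, so a reference exists, and it has loss at most $3/20$. Let $s$ be its optimal sign, which does not depend on $i$. After flipping, every good output is within $n/20$ of $sz$ in Hamming distance. The majority vote at $i$ is therefore $sz_i$.

Hence $\mathbb E\mathcal L(\hat z,z)\le e^{-cN}\le Ce^{-c\mathcal I}$. ∎

## Appendix A. Adding One Node

Fix $p$ and $q$, hence $\eta$. Consider the uniform model on $k$ nodes with $k\eta\le2$, possibly with noisy observations of individual labels.

Let $\langle\cdot\rangle$ denote the average over independent posterior samples $\tau^1,\tau^2,\dots$, called *replicas*. Put $\nu_k=\mathbb E\langle\cdot\rangle$ and $\Omega=\Omega_k=\langle\tau\tau^\top\rangle$. For a set $S$ of at least two replicas, define

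$$\tau_j^S=\prod_{a\in S}\tau_j^a,\qquad R_S=\eta\sum_{j\le k}\tau_j^S,\qquad R=R_{12}.$$

Note that $\langle R^2\rangle=\eta^2\|\Omega\|_F^2$.

Add a node $*$, with weights $w_j$ to the old nodes. For $x\in[-1,1]^k$ let

$$\Pi(x)=\prod_j(1+w_jx_j),\qquad\Pi_\pm(x)=\frac{\Pi(x)\pm\Pi(-x)}2,\qquad Z=\langle\Pi_+(\tau)\rangle .$$

Given the old data, $w$ has density $Z$ with respect to $\mathbb P_0$. The new posterior weight of $(\tau,\tau_*)$ is the old weight of $\tau$ times $\Pi(\tau_*\tau)/(2Z)$.

For a bounded number of replicas and signs $s_a$, with $s_S=\prod_{a\in S}s_a$, independence gives

$$\mathbb E_0\prod_a\Pi(s_a\tau^a)=\prod_j\Big(1+\eta\sum_{|S|\ge2}\alpha_{|S|}s_S\tau_j^S\Big)=e^U+O(\eta),\qquad U=\sum_{|S|\ge2}\alpha_{|S|}s_SR_S.\tag{2}$$

The same formula holds for points of $[-1,1]^k$.

## Appendix B. Proof of the Lower Bound

We prove Proposition 1, starting with a one-step estimate.

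**Lemma 3.** *In Appendix A, let $k=n$ and $1/4\le\lambda\le2$. Put $m=\langle\tau\rangle$, $\Gamma=\Omega-mm^\top$, $Q=\|m\|^2/n$ and $\gamma=\|\Gamma\|_F/n$. Given the old data, the posterior mean of the new label has second moment at most*

$$\lambda Q-cQ^2+C\gamma^2+C/n .$$

*Proof.* With $Z_-=\langle\Pi_-(\tau)\rangle$, the second moment is $\mathbb E_0[Z_-^2/Z]$. Let

$$F=\frac{\Pi_-(m)}{\Pi_+(m)}=\tanh\Big(\sum_j\operatorname{artanh}(w_jm_j)\Big),\qquad\Delta_\pm=\langle\Pi_\pm(\tau)\rangle-\Pi_\pm(m).$$

Since $Z_--FZ=\Delta_--F\Delta_+$, we have

$$\frac{Z_-^2}Z=\Pi_+(m)F^2+(2F\Delta_--F^2\Delta_+)+\frac{(\Delta_--F\Delta_+)^2}Z.\tag{3}$$

*First term.* Let $e_j$ be $\mathbb E_0[\Pi_+(m)F^2]$ computed from the first $j$ coordinates. Let $a$ be the value of $F$ on the first $j-1$ coordinates, and let $b=w_jm_j$. Tilt $\mathbb P_0$ by the value of $\Pi_+(m)$ on those $j-1$ coordinates. Then $a$ and $b$ are independent and centered, with second moments $e_{j-1}$ and $\eta m_j^2$. The number $e_j$ is the mean of

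$$\frac{(a+b)^2}{1+ab}=a^2+b^2+ab(2-a^2-b^2)-a^2b^2\,\frac{2-a^2-b^2}{1+ab}.$$

The third term has mean zero, and the last fraction is at least $\kappa/2$. Thus

$$1-\tfrac\kappa2e_j\ge(1-\tfrac\kappa2e_{j-1})(1-\tfrac\kappa2\eta m_j^2).$$

Iterating gives

$$e_n\le\tfrac2\kappa\big(1-e^{-\kappa\lambda Q/2}\big)+C\eta\le\lambda Q-cQ^2+C\eta.\tag{4}$$

*Size of $\Delta_\pm$.* Let $\Delta^2=\mathbb E_0(\Delta_+^2+\Delta_-^2)=\mathbb E_0(\langle\Pi(\tau)\rangle-\Pi(m))^2$. We have $\langle R\rangle=\lambda Q$ and $\langle R^2\rangle\le\lambda^2(Q+\gamma)^2$. By (2) and Jensen's inequality,

$$\Delta^2=\langle e^R\rangle-2\langle e^{\eta m^\top\tau}\rangle+e^{\lambda Q}+O(\eta)\le\langle e^R\rangle-e^{\langle R\rangle}+C\eta\le C(Q\gamma+\gamma^2+\eta).\tag{5}$$

*Second term.* The products $\prod_{j\in J}w_j$ form an orthogonal basis under $\mathbb P_0$, and $\Delta_\pm$ involve only sets with $|J|\ge2$. The projection of a function $f$ on these sets has squared norm at most $\eta^2\sum_{i<j}\mathbb E_0(\partial_i\partial_jf)^2$, where $\partial_j$ is the divided difference in $w_j$.

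For $f=F$ and $f=F^2$ we have $|\partial_i\partial_jf|\le C|m_im_j|$, because $|w_j|\le1-\kappa$. So the second term of (3) has mean at most $CQ\Delta$.

*Third term.* Since $|Z_-|\le Z$, this term is at most $4Z$. Splitting at $Z=\delta\le1/2$ bounds its mean by $2\Delta^2/\delta+4\delta\,\mathbb P_0(Z<1/2)$. By (2),

$$\mathbb P_0(Z<1/2)\le4\,\mathbb E_0(Z-1)^2=4\langle\cosh R-1\rangle+O(\eta)\le C(Q^2+\gamma^2+\eta).\tag{6}$$

By (5), $\Delta^2\le\delta^2Q^2+C_\delta(\gamma^2+\eta)$. Together with (6), this shows that the last two terms of (3) contribute at most $C\delta Q^2+C_\delta(\gamma^2+\eta)$. Take $\delta$ small and add (4). ∎

### B.1 The case $\lambda\le1/4$

Each observation has a density of the form $1+ws$, where $|w|\le1$ and $s$ is a sign determined by $\sigma$. For an edge, $s=\sigma_j\sigma_{j'}$ and $\mathbb E_0w^2=\eta$. For a revealed $z_j$, take the uniform reference law, $s=\sigma_j$ and $w=\theta z_j$.

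Condition on all the other observations, and let $x$ be the conditional mean of $s$. The observation raises the expected squared posterior mean of $\sigma_i$ by

$$\operatorname{Cov}(\sigma_i,s)^2\,\mathbb E_0\frac{w^2}{1+wx}\le2\,\mathbb E_0w^2\cdot\frac{\operatorname{Cov}(\sigma_i,s)^2}{1-x^2}.$$

The last fraction is the gain from revealing $s$. So we may replace the observations, one at a time, by channels that reveal $s$ with probability $1\wedge2\mathbb E_0w^2$, and this does not decrease $g$.

In the resulting model, the posterior mean of $\sigma_i$ is zero unless a path of revealed pairs joins $i$ to another node with a revealed label. Hence $g\le2\theta^2\sum_{t\ge1}(2\lambda)^t\le8\lambda\theta^2$.

### B.2 The case $\lambda>1/4$

In the uniform model, also observe $\sqrt h\,\sigma_j+N_j$ at every node, with independent standard normal $N_j$. The signs of these observations reproduce the $z_j$ for some $h_\theta\le C\theta^2$. Define

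$$\varphi(h)=\mathbb EQ,\qquad\chi(h)=\mathbb E\|\Omega\|_F^2/n^2 .$$

Both functions are nondecreasing, and $g\le\varphi(h_\theta)$.

If node $j$ has its own strength $h_j$, Gaussian integration by parts gives the standard identity $\partial_{h_j}\mathbb Em_i^2=\mathbb E\Gamma_{ij}^2$. So $\varphi'=n\mathbb E\gamma^2$. Since $0\preceq\Gamma\preceq\Omega$ and $\varphi(0)=0$, it follows that $\varphi(h)\le nh\chi(h)$. For $\lambda>2$ this gives $g\le C(1\wedge n\theta^2)$, as required.

Now let $\lambda\le2$, and add a node with its own Gaussian observation. By symmetry and monotonicity, its posterior mean has second moment at least $\varphi(h)$. By the identity above, its own observation contributes at most $h$. Lemma 3 therefore gives, for all $h>0$,

$$(1-\lambda)\varphi+c\,\mathbb EQ^2\le h+C(1+\varphi')/n.\tag{7}$$

For any $h_0>0$, some $h\in[h_0,2h_0]$ has $\varphi'(h)\le\varphi(2h_0)/h_0$. Using (7) at this point, and $\chi\le2\mathbb EQ^2+2\mathbb E\gamma^2$, we get

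$$\chi(h_0)\le C\Big[(\lambda-1)_+\varphi(2h_0)+h_0+\frac1n+\frac{\varphi(2h_0)}{nh_0}\Big].\tag{7$'$}$$

*At and above the threshold.* Let $s\ge(\lambda-1)\vee n^{-1/3}$. Suppose $\varphi(s^2)$ exceeds a large constant times $s$. Since $\mathbb EQ^2\ge\varphi^2$, inequality (7) then gives $\varphi'\ge cn\varphi^2$ on $[s^2,2s^2]$. Integrating yields $1/\varphi(s^2)\ge cns^2\ge c/s$. So in either case, using (7′) for the second bound,

$$\varphi(s^2)\le Cs,\qquad\chi(s^2)\le Cs^2.\tag{8}$$

Taking $s=Cr$ gives $g\le C(r\wedge n\theta^2r^2)$. This is the claim for $\lambda>1$. It also gives the claim for $\lambda\le1$ when $r=\theta$ or $r=n^{-1/3}$, because then $r\wedge n\theta^2r^2\le\theta^2/r$.

*Below the threshold.* Let $r=1-\lambda$. By (7), $\varphi'\ge(nr/C)\varphi-nh/C-1$. Multiply by $e^{-nrh/C}$ and integrate from $h$ to infinity, using $\varphi\le1$. This gives

$$\varphi(h)\le h/r+C/(nr^2).$$

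So $\varphi(h)\le Ch/r$ for $h\ge h_0=1/(nr)$. Then (7′) gives $\chi(h_0)\le C/(nr)$, and hence $\varphi(h)\le nh\chi(h_0)\le Ch/r$ for $h\le h_0$ as well. Thus $g\le C\theta^2/r$, which completes the proof of Proposition 1. ∎

## Appendix C. Proofs of Upper Bounds

We need the following bound on the posterior, proved in Appendix D.

**Proposition 5.** *In the uniform model without side information, let $\eta$ be small enough and $\epsilon_k=1-k\eta\ge\eta^{1/3}$. Then*

$$\nu_k(R^4)\le C\eta^2\epsilon_k^{-2},\qquad\mathbb E\operatorname{tr}\Omega_k^3\le C\eta^{-1}\epsilon_k^{-3}.$$

We also need the moments of $W=W(w)$, where $w$ holds the weights from a fresh node to the first $k$ nodes.

**Lemma 4.** *Let $k\eta\le1$, and condition on $\sigma\in\{\pm1\}^k$. Then*

$$\mathbb EW=\eta^2(\sigma\sigma^\top-\mathrm{Id}),\qquad\operatorname{Var}(x^\top Wy)\le C\eta^2\|x\|^2\|y\|^2 .$$

*For symmetric $G$, put $b=\|G\|_F^2$, $u=\|G\sigma\|^2$ and $d_j=(G^2)_{jj}$. Then*

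$$\mathbb E\|GWG\|_F^2\le\eta^2b^2+C\eta^2\big[(\sigma^\top d)^2+\operatorname{tr}G^4+\eta bu\big].$$

*Proof.* Given also the fresh label $\sigma_*$, write $w=\eta\sigma_*\sigma+\xi$. The $\xi_j$ are independent and centered, with variances $v_j=\eta-\eta^2+\eta\alpha_3\sigma_*\sigma_j\le2\eta$. Let $e_j$ be the basis vectors and $\sigma^{[j]}=\sigma-\sigma_je_j$. Then $W$ is the sum of three mutually orthogonal random matrices:

$$W_0=\eta^2(\sigma\sigma^\top-\mathrm{Id}),\quad W_1=\eta\sigma_*\sum_j\xi_j\big(e_j\sigma^{[j]\top}+\sigma^{[j]}e_j^\top\big),\quad W_2=\sum_{i<j}\xi_i\xi_j\big(e_ie_j^\top+e_je_i^\top\big).$$

This gives the mean. It also bounds the variance by $C(\eta^3k+\eta^2)\|x\|^2\|y\|^2$. Moreover,

$$\|GW_0G\|_F^2\le2\eta^4(u^2+\operatorname{tr}G^4),\qquad\mathbb E\|GW_1G\|_F^2\le16\eta^3(bu+\operatorname{tr}G^4),$$

$$\mathbb E\|GW_2G\|_F^2=\sum_{i\ne j}v_iv_j\big(d_id_j+(G^2)_{ij}^2\big)\le\Big(\sum_jv_jd_j\Big)^2+4\eta^2\operatorname{tr}G^4 .$$

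The average of $(\sum_jv_jd_j)^2$ over $\sigma_*$ is at most $\eta^2b^2+\eta^2(\sigma^\top d)^2$. Finally, $\eta u\le\eta kb\le b$. ∎

### C.1 Proof of Proposition 2

For a matrix $G$ computed from the first $k$ nodes, define its score

$$J(G)=\langle2\tau^\top G\tau\rangle-\|G\|_F^2=\|\Omega_k\|_F^2-\|G-\Omega_k\|_F^2 .$$

The proximal objective is strongly convex and $\Omega_k\in\mathcal C_k$. So $G=\mathrm{prox}_\beta(H)$ satisfies $\|G-\Omega_k\|_F^2+\beta\operatorname{tr}G^3\le\|H-\Omega_k\|_F^2+\beta\operatorname{tr}\Omega_k^3$. Equivalently,

$$J(G)-\beta\operatorname{tr}G^3\ge J(H)-\beta\operatorname{tr}\Omega_k^3.\tag{9}$$

Take $K_0\ge1$ and $K_1=K_0^{2/3}$. For $k\le k_*$, the sequence $\bar\epsilon_k$ decreases from $\bar\epsilon_0=1$, and $\epsilon_k\le\bar\epsilon_k\le2\epsilon_k$. Hence $x_k\ge0$ and $x_k+1\le(\eta\epsilon_k)^{-1}\le\eta^{-2}$.

**Step 1: one update.** Write $G=G_k$, $x=x_k$ and $a=\sigma^\top G\sigma$, with $b,u,d$ as in Lemma 4. Condition on the first $k$ labels and the edges among them. We compute the expected increase of $2\sigma^\top G\sigma-\|G\|_F^2$ on passing to $H_{k+1}$.

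The new row and column contribute

$$1+2\big(2\eta a-\mathbb E\|Gw\|^2\big)\ge1+2\eta(2a-b)-2\eta^2u .$$

The old block contributes

$$2\phi\eta^2\big(a^2-u-\sigma^\top G^3\sigma+\operatorname{tr}G^3\big)-\phi^2\,\mathbb E\|GWG\|_F^2 .$$

By Lemma 4, its main term is $\eta^2(2\phi a^2-\phi^2b^2)$. We have

$$2\phi a^2-\phi^2b^2\ge2x(2a-b)-x^2 .$$

Indeed, the difference is $2x(a-b)^2/b$ when $\phi=x/b$, and $(2a-x)^2+2b(x-2b)$ when $\phi=2\le x/b$.

The remaining terms are at least

$$-C\eta^2\big[u+\phi\,\sigma^\top G^3\sigma+\phi^2(\sigma^\top d)^2+\phi^2\operatorname{tr}G^4+\phi^2\eta bu\big].$$

Average over $\sigma$ given the data, and put $\mathcal T=\operatorname{tr}G^3+\operatorname{tr}\Omega_k^3$. We use three facts.

- By Hölder's inequality for Schatten norms, the mean of $u$ is $\operatorname{tr}(\Omega_kG^2)\le\mathcal T$.
- Since $\|G\|\le\sqrt b$, we have $\sigma^\top G^3\sigma\le\sqrt b\,u$ and $\operatorname{tr}G^4\le\sqrt b\,\mathcal T$.
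- Since $G\in\mathcal C_k$, we have $d_j^2\le G_{jj}(G^3)_{jj}=(G^3)_{jj}$. So the mean of $(\sigma^\top d)^2$ is at most $\|\Omega_k\|\operatorname{tr}G^3\le\mathcal T(\operatorname{tr}G^3)^{1/3}\le\sqrt b\,\mathcal T$.

Also $\phi\le2$, $\phi^2b\le2x$ and $\eta x\le\sqrt x$. The remaining terms therefore have mean at least $-C\eta^2\sqrt{x+1}\,\mathcal T$. This is at least $-\beta_k\mathcal T$ for a suitable $C_0$, which does not depend on $K_0$. We have shown

$$\mathbb EJ(H_{k+1})\ge(1+2\eta+2\eta^2x_k)\,\mathbb EJ(G_k)+1-\eta^2x_k^2-\beta_k\mathbb E\mathcal T.\tag{10}$$

This also holds for $k=0$, with $G_0$ empty and $H_1=(1)$.

**Step 2: induction.** We claim that $\mathbb E[J(G_k)-\beta_k\operatorname{tr}G_k^3]\ge x_k$ for $k\le k_*$. Both sides vanish for $k=0$. If the claim holds for $k$, then (9), (10) and Proposition 5 give

$$\mathbb E\big[J(G_{k+1})-\beta_{k+1}\operatorname{tr}G_{k+1}^3\big]\ge x_k+(1+\eta x_k)^2-C't\,\epsilon_k^{-2},\qquad t=\eta^{1/2}\epsilon_k^{-3/2},\tag{11}$$

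where $C'$ does not depend on $K_0$.

On the other hand, $0\le\bar\epsilon_k-\bar\epsilon_{k+1}\le\eta(1-K_0t/2)$ and $\bar\epsilon_k/\bar\epsilon_{k+1}\le1+2\eta/\epsilon_k\le1+2t$. Since $1+\eta x_k=1/\bar\epsilon_k$, for $K_0\ge4$ we get

$$x_{k+1}-x_k=\frac{\bar\epsilon_k-\bar\epsilon_{k+1}}{\eta\bar\epsilon_k\bar\epsilon_{k+1}}\le(1+\eta x_k)^2-\frac{K_0/2-2}4\,t\,\epsilon_k^{-2}.$$

The choice $K_0=8C'+4$ closes the induction. As $\bar\epsilon_{k_*}\le4\epsilon\le1/2$, we obtain $\mathbb EJ(G_{k_*})\ge X/8$.

**Step 3: from expectation to probability.** Write $\Omega=\Omega_{k_*}$. By Proposition 5 we can choose $c_0$ with $c_0\epsilon^2\mathbb E\operatorname{tr}\Omega^3\le X/16$. For the output $G$, put $\Psi=J(G)-c_0\epsilon^2\operatorname{tr}G^3$. Then $\mathbb E\Psi\ge X/16$ by (9).

Let $\mathcal D=\eta^{-4}\langle R^4\rangle=\sum\langle\tau_i\tau_j\tau_{i'}\tau_{j'}\rangle^2$. We have $\Psi\le\|\Omega\|_F^2\le\sqrt{\mathcal D}$ and $\mathbb E\mathcal D\le CX^2$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$,

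$$\Psi\ge X/32,\qquad\mathcal D\le CX^2,\qquad\operatorname{tr}\Omega^3\le CX\epsilon^{-2}.$$

On this event, $\Psi\ge0$ gives $\|G\|_F^2\le4\|\Omega\|_F^2\le CX$ and $\operatorname{tr}G^3\le CX\epsilon^{-2}$. Therefore

$$\langle\tau^\top G\tau\rangle\ge X/64,\qquad\langle(\tau^\top G\tau)^2\rangle\le\|G\|_F^2\sqrt{\mathcal D}\le CX^2,\qquad\langle\|G\tau\|^2\rangle\le CX\epsilon^{-2}.$$

Given the data, $\sigma$ is distributed as $\tau$. The same two inequalities, applied under the posterior, now give (1). ∎

### C.2 Proof of Proposition 3

We may assume $\lambda\le2$. Put $K=K_2/(2K_1)$, so that $\epsilon=(\lambda-1)/K$. Proposition 2 applies if $K\ge8$. Condition on the first $k_*$ labels and the edges among them, and assume (1).

For $t<t_*$ we have $4^t\le\sqrt n$. So the number rounded in Step 3 of Algorithm 2 is at least $1$, and $|V_t|\ge2^{-t-2}K\epsilon/\eta$.

By Lemma 4, $\Xi_t=\bar W_t-\sigma\sigma^\top$ is centered, and for fixed matrices $M,M'$,

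$$\mathbb E\|M\Xi_tM'\|_F^2\le C2^t(X/K)\|M\|_F^2\|M'\|_F^2 .$$

The matrix $\Xi_t$ is independent of $G=G^{(t)}$. Let $N_t=C2^t\sqrt{X/K}$ with $C$ large. By Markov's inequality and a union bound, with probability at least $1/2$ the following hold for all $t<t_*$:

$$|\sigma^\top G\Xi_tG\sigma|\le N_t\|G\sigma\|^2,\quad\|G\Xi_tG\sigma\|\le N_t\|G\|_F\|G\sigma\|,\quad\|G\Xi_tG\|_F\le N_t\|G\|_F^2 .$$

Put $a_t=\sigma^\top G^{(t)}\sigma$, $U_t=\|G^{(t)}\sigma\|/a_t$ and $F_t=\|G^{(t)}\|_F/a_t$. Since $G^{(t+1)}=G\sigma\sigma^\top G+G\Xi_tG$, whenever $a_t>0$ and $N_tU_t^2<1$ we have $a_{t+1}>0$ and

$$U_{t+1}\le U_t\,\frac{1+N_tF_t}{1-N_tU_t^2},\qquad F_{t+1}\le\frac{U_t^2+N_tF_t^2}{1-N_tU_t^2}.$$

Let $f_t=C''4^{-t}X^{-1/2}$ and $\upsilon=C''\eta/\epsilon$. By (1) we can choose $C''$ so that $F_0\le f_0$ and $U_0^2\le\upsilon$. Then $t_*$ is the first $t$ with $f_t\le100\upsilon$. Choose $K$ so large that $N_tf_t\le2^{-t}/100$.

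Suppose $t<t_*$, $F_t\le f_t$ and $U_t^2\le2\upsilon$. Then $U_t^2\le f_t/50$, so $F_{t+1}\le f_t/4$ and $U_{t+1}\le U_t\exp(2^{-t}/40)$. The product of these factors over all $t$ is less than $\sqrt2$. By induction, both bounds hold up to $t_*$. Therefore

$$\sigma^\top P\sigma\ge1/F_{t_*}\ge1/(100\upsilon)\ge c\,n(\lambda-1).\qquad∎$$

### C.3 Proof of Proposition 4

Let $S_\pm$ and $T_\pm$ be the parts of $S$ and $T$ on which $z=\pm1$. With probability $1-o(1)$, each of these four *cells* has at least $n/5$ nodes. Condition on such a split.

Let $u$ and $v$ be $z_S$ and $z_T$, centered and extended by zero. Their entries are within $1/4$ of those of $z$ on $S$ and $T$, respectively. Fix a small $\delta>0$. We show that for $K_3$ large, with probability at least $1-\delta$,

$$D=\alpha uv^\top+\mathcal N,\qquad\alpha>0,\qquad\|\mathcal N\|_{\infty\to1}\le\delta\alpha n^2.\tag{12}$$

**Step 1: (12) suffices.** Under (12), $\|D\|_{\infty\to1}\ge\alpha n^2/10$. The vector $y$ found by the algorithm therefore has $|v^\top y|\ge cn$. Let $s=\mathrm{sign}(v^\top y)$.

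Since $Dy=\alpha(v^\top y)u+\mathcal Ny$ and $\|\mathcal Ny\|_1\le\delta\alpha n^2$, the vector $\hat z_S$ differs from $sz_S$ in at most $C\delta n$ places. Then $s\,u^\top\hat z_S\ge cn$, and the same argument applies to $\hat z_T$. So the loss is at most $C\delta$.

**Step 2: weak layers.** Put $I=\sum_\ell\lambda_\ell\theta_\ell^4\ge r_0K_3$. Then $\mathbb ED=\alpha uv^\top$ with $\alpha=I/n$. Fix sign vectors $x,y$.

Given the layer labels, $x^\top Dy$ is a sum of independent bounded terms with total variance at most $CnI$. Changing one label in layer $\ell$ changes its conditional mean by at most $C\theta_\ell^2\lambda_\ell$. Since $\lambda_\ell\le2$, the squares of these changes sum to at most $CnI$.

Bernstein's and McDiarmid's inequalities, with a union bound over the $2^n$ pairs $(x,y)$, give $\|D-\mathbb ED\|_{\infty\to1}\le Cn(\sqrt I+1)$ with probability at least $1-e^{-n}$. This implies (12).

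**Step 3: strong and critical layers, first moments.** We begin with an identity. Let $b\succeq0$ be invariant under permutations within each of two disjoint sets $N_+,N_-$ of size at least $2$. Put $y_N=\mathbf 1_{N_+}/|N_+|-\mathbf 1_{N_-}/|N_-|$. For distinct $i,i'\in N_+$ and distinct $j,j'\in N_-$,

$$y_N^\top by_N-(e_i-e_j)^\top b(e_{i'}-e_{j'})=\frac{b_{ii}-b_{ii'}}{|N_+|}+\frac{b_{jj}-b_{jj'}}{|N_-|}\in\Big[0,\ \frac{2\operatorname{tr}b}{|N_+|^2}+\frac{2\operatorname{tr}b}{|N_-|^2}\Big].\tag{13}$$

Consider one summary $B$, with $I$ as in Lemma 2. Apply (13) to $b=\mathbb E[B\mid\sigma]$ and the two classes of $\sigma$. By equivariance, the two terms on the left depend only on $\Sigma=\sum_i\sigma_i$. Call them $f_B(\Sigma)$ and $\tilde f_B(\Sigma)$, in that order.

Now take four distinct nodes with $z_i=z_{i'}=1$ and $z_j=z_{j'}=-1$. Let $\Sigma'$ be the sum of the other $n-4$ labels. Given $\sigma$, the mean of $(e_i-e_j)^\top B(e_{i'}-e_{j'})$ is

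$$\tfrac14(\sigma_i-\sigma_j)(\sigma_{i'}-\sigma_{j'})\tilde f_B(\Sigma').$$

Indeed, it vanishes by symmetry unless both differences are nonzero, and in that case $\Sigma=\Sigma'$. By independence of the labels,

$$\mathbb E\,(e_i-e_j)^\top B(e_{i'}-e_{j'})=\theta^2\,\mathbb E\tilde f_B(\Sigma').\tag{14}$$

Let $\Lambda_\ell=\theta^2n^2\,\mathbb Ef_B(\Sigma')$. We claim that $\Lambda_\ell\ge cnI$.

For the classes of $\sigma$, the vector $ny_N$ is a multiple, at least $2$, of $\sigma-(\Sigma/n)\mathbf 1$. So

$$n^2y_N^\top By_N\ge2\sigma^\top B\sigma-4(\Sigma^2/n)\operatorname{tr}B .$$

In the uniform model, the event $\{\theta^2\sigma^\top B\sigma\ge c_2nI,\ \Sigma^2\le2n/c_2\}$ has probability at least $c_2/2$. Its probability given $\sigma$ depends only on $\Sigma$.

The variable $\Sigma'$ is a sum of independent signs. It has the parity of $n$, mean at most $2\sqrt n$ in absolute value, and variance at least $\kappa n$. By the local limit theorem, $\mathbb P(\Sigma'=s)\ge c/\sqrt n$ for all $s$ of that parity with $s^2\le2n/c_2$. In the uniform model, $\mathbb P(\Sigma=s)\le C/\sqrt n$. So the event keeps probability at least $c$ when $\Sigma$ is given the law of $\Sigma'$. Since $B\succeq0$ and $\theta^2\operatorname{tr}B\le r_0nI$, the claim follows for small $r_0$.

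The probability that $|\Sigma'|>n/2$ is exponentially small. So (13) gives, for small $r_0$,

$$\theta^2n^2\,\mathbb E\tilde f_B(\Sigma')\ge\Lambda_\ell-Cr_0nI\ge\Lambda_\ell/2 .$$

The vectors $u$ and $v$ are multiples, of order $n$, of the vectors $y_S$ and $y_T$ built from the cells. Hence (14) gives the first of the bounds

$$\mathbb E\,u^\top Bv\ge c\Lambda_\ell,\qquad\mathbb E\|Bu\|^2+\mathbb E\|Bv\|^2\le C(\Lambda_\ell+nI)\le C\Lambda_\ell.\tag{15}$$

For the second, apply (13) to $b=\mathbb EB^2$ with the cells $S_\pm$ or $T_\pm$. Then use (14) for $B^2$, together with $\operatorname{tr}B^2\le nI$ and $\tilde f_{B^2}\le f_{B^2}\le f_B$.

**Step 4: strong and critical layers, fluctuations.** Let $\Lambda=\sum_\ell\Lambda_\ell\ge cnK_3$. By (15), $u^\top Dv$ has mean at least $c\Lambda$ and variance at most $Cn\Lambda$. So for $K_3$ large, with probability at least $1-\delta/2$,

$$\alpha:=\frac{u^\top Dv}{\|u\|^2\|v\|^2}\ge\frac{c\Lambda}{n^2},\qquad\sum_\ell\big(\|B^{(\ell)}u\|^2+\|B^{(\ell)}v\|^2+\|B^{(\ell)}\|_F^2\big)\le\frac{C\Lambda}\delta.\tag{16}$$

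For sign vectors $x$ on $S$ and $y$ on $T$, let $x',y'$ be obtained by subtracting the mean on each cell. The centered versions of $x$ and $y$ are $au+x'$ and $a'v+y'$, with $|a|,|a'|\le2$. Therefore

$$x^\top\mathcal Ny=\sum_\ell\big(a\,u^\top B^{(\ell)}y'+a'x'^\top B^{(\ell)}v+x'^\top B^{(\ell)}y'\big).\tag{17}$$

Conjugate each $B^{(\ell)}$ by an independent uniform permutation that preserves the cells. This changes neither the joint law nor the quantities in (16). Condition on the original matrices. In each term of (17), $x'$ and $y'$ are now independently permuted within cells.

The coordinates of a randomly permuted vector are negatively associated [12]. Split a vector $h$ into its positive and negative parts, and use the Cauchy–Schwarz inequality and Hoeffding's lemma. This gives $\mathbb Ee^{h^\top x'}\le e^{\|h\|^2}$, and likewise for $y'$. Applying this twice, with independent standard Gaussian vectors $\xi,\xi'$, gives

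$$\mathbb Ee^{t\,x'^\top By'}\le\mathbb Ee^{2t\,\xi^\top B\xi'}\le e^{4t^2\|B\|_F^2}\qquad(|t|\le1/4).$$

So on (16), each of the three sums in (17) has moment generating function at most $e^{Ct^2\Lambda/\delta}$ for $|t|\le1/4$. A union bound over $(x,y)$ gives

$$\|\mathcal N\|_{\infty\to1}\le C\big(\sqrt{n\Lambda/\delta}+n\big)$$

with probability at least $1-e^{-n}$. For $K_3$ large this implies (12). ∎

## Appendix D. The Posterior Below the Threshold

We prove Proposition 5, using the notation of Appendix A with $k\eta\le1$. Without side information, the posterior is symmetric under $\tau\mapsto-\tau$. So $Z=\langle\Pi(\tau)\rangle$. Put $Y=Z-1$.

Expanding the power gives

$$\langle R_S^{2t}\rangle=\eta^{2t}\sum_{j_1,\dots,j_{2t}}\langle\tau_{j_1}\cdots\tau_{j_{2t}}\rangle^{|S|}\le\langle R^{2t}\rangle.\tag{18}$$

By Jensen's inequality, $\nu_k(R_S^{2t})$ is nondecreasing in $k$ when $|S|$ is even. So is $\mathbb E\operatorname{tr}\Omega_k^3$, by Jensen's inequality and eigenvalue interlacing.

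### D.1 Step I: A First-Order Expansion

**Lemma 5.** *Let $V$ be a product of a bounded number of factors $\Pi(x)^{\pm1}$, with fixed sign vectors $x$. Then $\mathbb E_0[VY^2]\le C(\langle R^2\rangle+\eta)$.*

*Proof.* We can write $V=\prod_jV_j(w_j)$, where $V_j>0$, $V_j(0)=1$, and $V_j$ has two bounded derivatives on $|w|\le1-\kappa$. So $\mathbb E_0V\le C$. Under the law $\tilde{\mathbb P}$ tilted by $V$, the $w_j$ are independent, with means $a_j=O(\eta)$ and second moments $b_j=O(\eta)$.

Let $f(\tau)=\prod_j(1+a_j\tau_j)$. Then

$$\tilde{\mathbb E}Z=\langle f\rangle,\qquad\tilde{\mathbb E}Z^2=\Big\langle f(\tau^1)f(\tau^2)\exp\Big(\sum_jb_j\tau^1_j\tau^2_j\Big)\Big\rangle+O(\eta).$$

We have $\langle(\sum_jb_j\tau_j^1\tau_j^2)^2\rangle=\sum_{i,j}b_ib_j\Omega_{ij}^2\le C\langle R^2\rangle$. Expanding the exponential therefore gives

$$\tilde{\mathbb E}Y^2=(\langle f\rangle-1)^2+\sum_jb_j\langle\tau_jf\rangle^2+O(\langle R^2\rangle+\eta).$$

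Let $\zeta=\eta\|\Omega\|$, so that $\eta\le\zeta\le\langle R^2\rangle^{1/2}$. We have $f=1+a^\top\tau+O((a^\top\tau)^2+\eta)$ and $\langle(a^\top\tau)^2\rangle\le C\zeta$. Since $\langle\tau\rangle=0$, both $|\langle f\rangle-1|$ and $\langle(f-1)^2\rangle$ are at most $C\zeta$. Finally,

$$\sum_j\langle\tau_jf\rangle^2=\sum_j\langle\tau_j(f-1)\rangle^2\le\|\Omega\|\langle(f-1)^2\rangle .$$

So both main terms are $O(\zeta^2)$. ∎

In the system with $k+1$ nodes, we keep writing $R_S$ for the overlap on the old nodes, and put $R_S^+=R_S+\eta\tau_*^S$. Let $\mathcal E=\eta+\sum_SR_S^2$, where the sum is over the subsets $S\subseteq[6]$ with $|S|\ge2$.

**Lemma 6.** *Let $F$ be a function of the old coordinates of $d\le4$ replicas. Let $T\subseteq[d]$ with $|T|\ge2$. Then*

$$\nu_{k+1}(\tau_*^TF)=\alpha_{|T|}\nu_k(R_TF)+O\big(\nu_k(|F|\mathcal E)\big).$$

*Proof.* By Appendix A, the left side equals $\nu_k(F\,\mathbb E_0[V_TZ^{1-d}])$, where $V_T$ is the average of $s_T\prod_{a\le d}\Pi(s_a\tau^a)$ over $s\in\{\pm1\}^d$. Taylor's formula gives

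$$Z^{1-d}=1-(d-1)Y+O\big(Y^2(1+Z^{-d-1})\big).$$

By (2) with $d$ and with $d+1$ replicas, both $\mathbb E_0V_T$ and $\mathbb E_0[V_TZ]$ equal $\alpha_{|T|}R_T+O(\mathcal E)$, where $\mathcal E$ is averaged over the replicas after the $d$-th. So $\mathbb E_0[V_TY]=O(\mathcal E)$.

By Jensen's inequality, $Z^{-d-1}\le\langle\Pi(\tau)^{-d-1}\rangle$. Lemma 5 then bounds the remainder by $C(\langle R_{56}^2\rangle+\eta)$. ∎

### D.2 Step II: The Fourth Moment

We prove Proposition 5 for $k+1$ nodes; the case of one node is trivial. Let $\epsilon=\epsilon_{k+1}\ge\eta^{1/3}$ and $M=\nu_{k+1}((R^+)^4)$. Then $M\ge\eta^4$ and $M\ge\nu_k(R^4)$. By symmetry among the nodes,

$$M=(1-\epsilon)\,\nu_{k+1}\big(\tau_*^1\tau_*^2(R^+)^3\big)\le(1-\epsilon)\,\nu_{k+1}(\tau_*^1\tau_*^2R^3)+C\eta\sqrt M.\tag{19}$$

**A preliminary bound.** Let $\mathsf L$ be the density of the graph on $k$ nodes with respect to $\mathbb P_0$. Let $\Sigma$ be a sum of $k$ independent uniform signs. By the Cauchy–Schwarz inequality,

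$$\nu_k(|R|>t)^2\le\mathbb E_0\big[\mathsf L^2\langle\mathbf 1_{|R|>t}\rangle\big]\le\mathbb E\big[e^{\eta\Sigma^2/2}\mathbf 1_{\eta|\Sigma|>t}\big]\le\epsilon^{-1}e^{-\epsilon t^2/(2\eta)}.$$

The last step uses $\mathbb Ee^{a\Sigma^2/2}\le(1-ak)^{-1/2}$ with $a=\eta(1+\epsilon)$. Hence

$$\nu_k(|R|>t_0)\le\eta^4,\qquad t_0^2=20\,\eta\,\epsilon^{-1}\log(1/\eta).\tag{20}$$

**Case A: $\epsilon\ge\eta^{1/3}\log(1/\eta)$.** Here $t_0\le5\epsilon/\log(1/\eta)$. By Hölder's inequality, (18) and (20),

$$\nu_k(|R|^3\mathcal E)\le CM^{3/4}(\eta^4+t_0^4M)^{1/4}\le C\eta\sqrt M+Ct_0M .$$

Lemma 6 and (19) give $\epsilon M\le C\eta\sqrt M+Ct_0M$. Since $Ct_0\le\epsilon/2$, we get $M\le C\eta^2/\epsilon^2$.

**Case B: $\epsilon<\eta^{1/3}\log(1/\eta)$.** Here we need the sign of the second-order term. Write $\tilde O$ for bounds up to powers of $\log(1/\eta)$. By (18) and (20), every $R_S$ has $L^8(\nu_k)$-norm $\tilde O(\eta^{1/3})$.

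First, overlaps of three or more replicas are smaller than this. Apply Lemma 6 with $T=[4]$ and $F=R_T$. By monotonicity and symmetry,

$$\nu_k(R_T^2)\le\nu_{k+1}\big((R_T^+)^2\big)\le\alpha_4\,\nu_k(R_T^2)+\tilde O(\eta).$$

As $\alpha_4\le1-\kappa$, this gives $\nu_k(R_T^2)=\tilde O(\eta)$. By the Cauchy–Schwarz inequality in (18), every $S$ with $|S|\ge3$ has

$$\nu_k(R_S^2)\le\big(\nu_k(R^2)\,\nu_k(R_T^2)\big)^{1/2}=\tilde O(\eta^{5/6}).$$

Let $U_2$ be the part of $U$ in (2) that comes from pairs. For at most four replicas, the right side of (2) equals $1+U+U_2^2/2+O(\mathcal E')$, where

$$\mathcal E'=\eta+\sum_S|R_S|^3+\sum_{S}\sum_{|S'|\ge3}|R_SR_{S'}|,\qquad\nu_k(\mathcal E')=\tilde O(\eta^{3/4}).$$

Put $V=\Pi_-(\tau^1)\Pi_-(\tau^2)$. Let $\Theta$ be the average of $R_{13}R_{23}$ over $\tau^3$. Averaging the expansion over the signs and the additional replicas gives

$$\mathbb E_0[VZ^t]=R+t\Theta+O(\mathcal E')\quad(t=0,1,2),$$

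$$\mathbb E_0Z^t=1+\tfrac12\tbinom t2\langle R^2\rangle+O(\langle\mathcal E'\rangle)\quad(t=0,\dots,4),$$

where $\mathcal E'$ is again averaged over the additional replicas. The main terms are polynomials in $t$ of degree one and two. Taking finite differences,

$$\mathbb E_0[V(1-Y+Y^2)]=R-\Theta+O(\mathcal E'),\qquad\mathbb E_0Y^4=O(\langle\mathcal E'\rangle).$$

Now $1/Z=1-Y+Y^2-Y^3/Z$. By the Cauchy–Schwarz inequality and Lemma 5,

$$\mathbb E_0\frac{|VY^3|}Z\le\big(\mathbb E_0Y^4\big)^{1/2}\Big(\mathbb E_0\frac{V^2Y^2}{Z^2}\Big)^{1/2}\le C\langle\mathcal E'\rangle^{1/2}(\langle R^2\rangle+\eta)^{1/2}.$$

The right side has mean $\tilde O(\eta^{3/8+1/3})$. So $\mathbb E_0[V/Z]$ equals $R-\Theta$ up to a bounded error whose $L^1(\nu_k)$-norm is $\tilde O(\eta^{17/24})$. Multiplying by $R^3$ and using (20),

$$\nu_{k+1}(\tau_*^1\tau_*^2R^3)=\nu_k(R^4)-\nu_k(R_{12}^3R_{13}R_{23})+\tilde O(\eta^{41/24}).$$

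The subtracted term is nonnegative. Indeed, for fixed $\tau^3$, its average over $\tau^1,\tau^2$ is $\eta^3\sum_{i,j,l}\langle\tau^1_i\tau^1_j\tau^1_lR_{13}\rangle^2$.

Since $41/24>5/3$, the error is at most $\eta^2/\epsilon$ for small $\eta$. So (19) gives $\epsilon M\le C\eta\sqrt M+\eta^2/\epsilon$, and again $M\le C\eta^2/\epsilon^2$.

### D.3 Step III: The Cubic Trace

Let $T_k=\eta^3\,\mathbb E\operatorname{tr}\Omega_k^3=\nu_k(R_{12}R_{13}R_{23})$. By symmetry among the nodes and among the replicas,

$$T_{k+1}=(1-\epsilon)\,\nu_{k+1}(\tau_*^1\tau_*^2R^+_{13}R^+_{23})=(1-\epsilon)\Big[\nu_{k+1}(\tau_*^1\tau_*^2R_{13}R_{23})+2\eta\,\nu_{k+1}(\tau_*^1\tau_*^2R_{12})+\eta^2\Big].$$

By Lemma 6, (18) and Step II, the first term in the bracket is $T_k+O(\eta^2/\epsilon^2)$. The second is $O(\eta^2/\epsilon)$.

Since $T_k\le T_{k+1}$, we get $\epsilon T_{k+1}\le C\eta^2/\epsilon^2$. That is, $\mathbb E\operatorname{tr}\Omega_{k+1}^3\le C\eta^{-1}\epsilon^{-3}$, which completes the proof of Proposition 5. ∎
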